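# Super-Resolution Without Unfolding: The Exact Blind Zone of Unlimited Sensing Between Arbitrarily Strong Echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo converters can reveal weak echoes that overlap strong ones. Existing guarantees for quantized data recover the whole scene, so their requirements grow with the strongest echo. We ask what can be recovered when the strong echoes are unknown and unbounded, so that unfolding is impossible. We answer this for every continuous, compactly supported pulse and every sampling period. Removing the largest integer filter from the pulse leaves a function that we call its integer core. Up to one sample, a range gate is blind exactly when it is narrower than this core. For a spline of degree $L$ with integer coefficients and a synchronous clock, the core spans only $L+1$ samples, however long the pulse is. A linear-time algorithm then recovers weak off-the-grid spikes with a rate, bit depth and error that do not depend on the number or size of the other echoes. For B-splines, its requirements and error bounds are optimal up to constants depending on $L$. Finally, we determine the limiting blind zone of any pulse under oversampling. It vanishes only for linear combinations of an integer spline and its derivatives.

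**Index Terms:** Clutter, off-the-grid recovery, splines, super-resolution, time-of-flight imaging, unlimited sensing.

## I. Introduction

A time-of-flight (ToF) sensor looks at a faint object between a pane of glass and a wall. The three echoes overlap, and only the weakest is of interest. With a known pulse $\psi$, the scene and the received waveform are

$$s=\sum_{k=0}^{K-1}\Gamma_k\,\delta_{\tau_k},\qquad g(t)=(\psi*s)(t)=\sum_{k=0}^{K-1}\Gamma_k\,\psi(t-\tau_k).\tag{1}$$

If the outer echoes are strong enough, a conventional analog-to-digital converter (ADC) saturates throughout the inner one.

**A. Folding and Its Price.** Unlimited sensing [2] avoids saturation by reducing $g$ modulo $2\lambda$ before quantization. Guo and Bhandari [1] use it to super-resolve weak–strong mixtures when $\psi$ is a spline of degree $L$ with knot spacing $\gamma$. Their guarantee requires a sampling period $T$ with

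$$\gamma/T\ \gtrsim\ \big(\|s\|_{\mathsf{TV}}/\lambda\big)^{1/L},\qquad \|s\|_{\mathsf{TV}}=\sum_k|\Gamma_k|.\tag{2}$$

Some amplitude bound is needed to recover the whole scene from quantized data. Indeed, by the pigeonhole principle, there are arbitrarily large echoes whose samples all lie arbitrarily close to $2\lambda\mathbb Z$.

**B. Must the Strong Echoes Be Unfolded?** Under (2), the glass and the wall set the sampling rate, although their amplitudes are not wanted. This suggests the following question.

> *How close to unknown echoes of unbounded amplitude can a weak spike lie and still be recovered from finitely many bits?*

**C. Challenges and Related Work.** Other guarantees for folded spikes [3]–[5] also concern the whole scene. They assume exact samples, or conditions that worsen with the amplitude or the number of folds. Weak targets have been detected after unfolding [6], [7]. Self-interference has been cancelled when the transmitted waveform is known [8]. Romero and Shafkulovska [9] prove that bandlimited unfolding is unstable without an energy bound and stable with one. We know of no earlier stability guarantee for part of a scene whose remainder is unknown and unbounded.

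Several of our ingredients are established. Integer filters respect congruences, a fact that underlies [2], integer-forcing equalization [10] and cascaded integrator–comb filters [11]. Factorization over a number field appears in the noiseless identifiability results of [12]. Ron [13] factors a compactly supported generator into a finite filter and a generator with linearly independent shifts. Our core is a version of that factorization with integer filters. Estimating spikes from B-spline moments follows [14].

**D. Contributions.**

- **Theory.** For every pulse and clock, we identify exactly what unbounded clutter leaves observable (Theorem 2).
- **Algorithm.** For integer splines, we replace $\|s\|_{\mathsf{TV}}$ in (2) by the amplitude of the wanted spike alone, with quantization included (Theorem 3). For B-splines, matching converses cover the bit depth, separation, amplitude range and errors (Theorem 4 and Corollary 1).
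- **Pulse Design.** We compute the limiting blind zone under oversampling and characterize the pulses for which it vanishes (Theorem 5).

**Notation.** We write $\mathscr M_\lambda(x)$ for the representative of $x$ modulo $2\lambda$ in $[-\lambda,\lambda)$, and put $|x|_\lambda=|\mathscr M_\lambda(x)|$. Congruence modulo $2\lambda$ is denoted by $\equiv$. The operator $Z$ delays a function by $T$ and a sequence by one index. Vectors $v\in\mathbb R^N$ are identified with polynomials $\sum_{n<N}v[n]z^n$. An integer polynomial is *primitive* if its coefficients have no common factor. The Fourier transform is $\widehat f(\xi)=\int f(t)e^{-2\pi\jmath\xi t}dt$.

## II. The Exact Blind Zone

**A. Problem Formulation.** A *pulse of width $W$* is a nonzero continuous real function whose support has convex hull $[0,W]$. The record has length $\tau=NT$. A *scene* is any finite sum (1) with delays in $[0,\tau-W]$, so every echo is recorded in full. The data satisfy

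$$y[n]\equiv g(nT)+\eta[n],\qquad |\eta[n]|\le\varepsilon=\lambda2^{-B},\qquad 0\le n<N.\tag{3}$$

This bounded-error model includes a uniform $B$-bit quantizer.

Fix a *gate* $G=(t_1,t_2)\subset[0,\tau-W]$ of length $|G|$. It has *margin* $\mu$ if $[t_1-\mu,t_2+\mu]\subset[0,\tau-W]$. A *target* is a scene with all delays in $G$. *Clutter* is a scene with no delay in $G$, and its amplitudes and number of spikes are unrestricted. The *visibility* of a target is

$$D(s)=\inf_{c\ \text{clutter}}\ \max_{0\le n<N}\big|(\psi*(s+c))(nT)\big|_\lambda .$$

Two targets are *confusable* if they can produce the same data, each with its own clutter and errors. They are confusable if $D(s-s')<2\varepsilon$, and they are not if $D(s-s')>2\varepsilon$. The gate is *blind* if $D$ vanishes on all targets.

Let $\mathcal H\subset\mathbb R^N$ be the closure of $\{\text{sample vectors of clutter}\}+2\lambda\mathbb Z^N$. It is an additive group, and $D(s)$ is the max-norm distance from the samples of $\psi*s$ to $\mathcal H$.

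**B. Tools from Number Theory.** We use the following form of a classical theorem.

> **Theorem 1 (Kronecker; see [15]).** Let $v,x\in\mathbb R^N$. If every integer vector orthogonal to $v$ is orthogonal to $x$, then $x$ lies in the closure of $\mathbb Rv+2\lambda\mathbb Z^N$.

A *shadow* of a real vector or polynomial is obtained by applying one $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ to all its entries. We need three facts.

- **(F1)** Every vector is a real linear combination of its shadows. To see this, expand its entries in a $\mathbb Q$-basis of their span.
- **(F2)** Taking shadows commutes with rational matrices. By Theorem 1, every real multiple of a shadow of $v$ therefore lies in the closure of $\mathbb Rv+2\lambda\mathbb Z^N$.
- **(F3)** If $d$ is primitive, multiplication by $d$ from $\mathbb R^{N-\deg d}$ to $\mathbb R^N$ has an integer left inverse. By Gauss's lemma the cokernel over $\mathbb Z$ is torsion-free, so the image is a direct summand.

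**C. Main Result: The Integer Core.** The polyphase polynomials of $\psi$ are

$$\Psi_x(z)=\sum_{n\ge0}\psi(x+nT)z^n,\qquad 0\le x<T.$$

Let $d$ be the greatest common divisor in $\mathbb Q[z]$ of all their shadows, scaled to be primitive. Since $\psi$ takes nonzero values arbitrarily near $0$, we have $d(0)\ne0$.

> **Lemma 1.** There is a pulse $\phi$, the *integer core* of $\psi$, with
> $$\psi=d(Z)\phi\qquad\text{and width}\qquad w=w(\psi,T)=W-T\deg d.$$
> The shadows of its polyphase polynomials have no common root. For $p\in\mathbb Q[z]$ with $p(0)\ne0$, the following are equivalent:
>
> (a) $p$ divides $d$;
>
> (b) $\psi=p(Z)f$ for a continuous, compactly supported $f$;
>
> (c) $\widehat\psi(\xi)/p(e^{-2\pi\jmath\xi T})$ is entire.

*Proof.* By (F1), $d$ divides every $\Psi_x$. Expand $1/d=\sum_{n\ge0}r_nz^n$ and put $\phi=\sum_nr_nZ^n\psi$. The sum is locally finite, so $\phi$ is continuous and $d(Z)\phi=\psi$. Its polyphase series $\Psi_x/d$ are polynomials of bounded degree, so it has compact support. Comparing the endpoints of the supports gives its width. By (F2), the shadows of $\Psi_x/d$ are those of $\Psi_x$ divided by $d$, so they have no common root.

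The implications (a)⇒(b)⇒(c) are immediate. Assume (c). The continuous $T$-periodic function

$$x\longmapsto\sum_{n\in\mathbb Z}\psi(x+nT)e^{-2\pi\jmath\xi(x+nT)}$$

equals $e^{-2\pi\jmath\xi x}\Psi_x(e^{-2\pi\jmath\xi T})$ on $[0,T)$. Its Fourier coefficients are $\widehat\psi(\xi+k/T)/T$. Suppose $e^{-2\pi\jmath\xi_0T}$ is a root of $p$ of multiplicity $r$. Then all these coefficients vanish at $\xi_0$, together with their first $r-1$ derivatives in $\xi$. The same therefore holds for the function at every $x$. Thus $p$ divides every $\Psi_x$, and by (F2) every shadow. ∎

Call an index $n$ *clean* if $t_1+w\le nT\le t_2$. For every clutter scene $c$, the function $\phi*c$ vanishes at the clean samples. The next lemma shows that clutter controls the other samples independently.

> **Lemma 2.** If $n$ is not clean and $2w+T\le nT\le\tau-W-w-T$, then every real multiple of $z^nd(z)$ lies in $\mathcal H$.

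*Proof.* Suppose first that $nT>t_2$, and put $t_*=\max\{t_2,(n-1)T\}$. For $t\in[t_*,t_*+T)$, the samples of $\phi(\cdot-t)$ vanish before index $n$. They therefore form a polynomial $z^nP_t(z)$ with $\deg P_t<w/T+1$.

Up to powers of $z$, the $P_t$ are the polyphase polynomials of $\phi$. Moreover, $P_t(0)=\phi(nT-t)\ne0$ for a suitable $t$ just below $nT$. By Lemma 1, their shadows have no common root. Bézout's identity gives

$$1=\sum_iU_iF_i,\qquad U_i\in\mathbb Q[z],$$

for finitely many such shadows $F_i$. Let $F_0$ have the largest degree $r$ among them. If $r=0$, constant $U_i$ suffice. Otherwise, reduce each $U_i$ with $i\ne0$ modulo $F_0$ and adjust $U_0$. Comparing degrees then gives $\deg U_i\le r-1<w/T$ for all $i$.

Multiplying by $z^nd$ expresses $z^nd$ as a rational combination of polynomials $z^{n+j}dF_i$ with $0\le jT<w$. Each is a shadow of the sample vector of one echo, whose delay lies in $[t_*,t_*+T+w)\subset[t_2,\tau-W]$. These echoes are clutter, so (F2) proves the claim.

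If instead $nT<t_1+w$, put $t_*=\min\{t_1,(n+1)T-w\}$ and take $t\in(t_*-T,t_*]$. The samples of $\phi(\cdot-t)$ now have the form $z^nP_t(z^{-1})$, with the same degree bound. Also $P_t(0)\ne0$ for a suitable $t$ just above $nT-w$. The same argument in $z^{-1}$ uses delays in $(t_*-T-w,t_*]\subset[0,t_1]$. ∎

> **Theorem 2.** Let the gate have margin $2w+T$, and put
> $$D_\phi(s)=\max_{n\ \mathrm{clean}}|(\phi*s)(nT)|_\lambda ,$$
> where an empty maximum is $0$. There is a constant $\kappa_0$, depending only on $d$ and $N$, such that every target satisfies
> $$\kappa_0^{-1}D_\phi(s)\le D(s)\le\|d\|_{\ell_1}D_\phi(s).\tag{4}$$
> The gate is blind if and only if it has no clean index. In particular, it is blind if $|G|<w$, and it is not blind if $|G|\ge w+T$.

*Proof.* Let $\kappa_0$ be the largest absolute row sum of the left inverse in (F3). This matrix maps the samples of $\psi*(s+c)$ to those of $\phi*(s+c)$. At clean indices the latter do not depend on $c$. For integers $a_i$ we have $|\sum a_ix_i|_\lambda\le\sum|a_i|\,|x_i|_\lambda$, which proves the lower bound.

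For the upper bound, put $r[n]=\mathscr M_\lambda((\phi*s)(nT))$ at clean indices and $r[n]=0$ elsewhere. The sequence $q[n]=(\phi*s)(nT)-r[n]$ is supported in $t_1\le nT\le t_2+w$, and its clean entries lie in $2\lambda\mathbb Z$. Lemma 2 and the margin give $dq\in\mathcal H$. The samples of $\psi*s$ equal $dq+dr$, so $D(s)\le\|dr\|_{\ell_\infty}\le\|d\|_{\ell_1}D_\phi(s)$.

If no index is clean, (4) gives $D=0$. If $n$ is clean, then $(nT-w,nT)\subset G$. Some $t\in G$ therefore has $\phi(nT-t)\ne0$, and a small spike at $t$ is visible. ∎

**Remarks.**

1. Given margin $W$, a clipping ADC is blind whenever $|G|<W$. A large generic combination of clutter echoes then saturates every sample touched by a target. Folding thus shortens the blind zone from the width of the pulse to the width of its core.
2. For a fixed pulse, $w=W$ for all but countably many $T$. If $d$ is nonconstant, Lemma 1 shows that $1/T$ is a difference of two zeros of $\widehat\psi$, and these zeros are countable.
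3. Blindness persists for a noiseless quantizer. On the subtorus $\mathcal H/2\lambda\mathbb Z^N$, each coordinate is identically zero or uniformly distributed. Choose a point whose coordinates of the second kind avoid the quantizer thresholds. In a blind gate, clutter can move every target arbitrarily close to this point within the subtorus. All targets can therefore produce the same bits.

## III. Robust Recovery Without Unfolding

We now turn to the spline pulses of [1] and obtain explicit constants.

**A. The Core of an Integer Spline.** Let $\beta_L$, $L\ge1$, be the B-spline of degree $L$ supported on $[0,L+1]$. It satisfies $0\le\beta_L\le1$ and

$$\sum_{i\in\mathbb Z}\beta_L(x+i)=1,\qquad\sum_{i\in\mathbb Z}(x+i)\beta_L(x+i)=\frac{L+1}2 .\tag{5}$$

In this section,

$$\psi(t)=\sum_{l=0}^Jb_l\,\beta_L(t/\gamma-l),\qquad\gamma=\rho T,\qquad\tau=R\gamma,\tag{6}$$

where $\rho$ and $R$ are integers and $b(z)=\sum b_lz^l$ is primitive with $b_0b_J\ne0$. Rational coefficients reduce to this case by rescaling the amplitudes. Define

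$$u_s(t)=\sum_k\Gamma_k\frac{(t-\tau_k)_+^L}{L!\,\gamma^L}.$$

For a positive integer $m$ and $h=mT$, the truncated-power formula for B-splines gives

$$(1-Z^m)^{L+1}u_s(t)=(h/\gamma)^L\sum_k\Gamma_k\,\beta_L\Big(\frac{t-\tau_k}h\Big).\tag{7}$$

In particular, $g=b(Z^\rho)(1-Z^\rho)^{L+1}u_s$. Comparing $m=\rho$ with $m=1$ yields

$$d(z)=b(z^\rho)(1+z+\dots+z^{\rho-1})^{L+1},\qquad\phi(t)=\rho^{-L}\beta_L(t/T),\qquad w=(L+1)T.\tag{8}$$

No further factor can be removed. By Lemma 1, such a factor would force $\widehat\phi$ to vanish on a whole coset of $\mathbb Z/T$, whereas its zero set is $(\mathbb Z\setminus\{0\})/T$.

**B. Algorithmic Implementation.** On each residue class of indices modulo $\rho$, invert $b$ by (F3) and then take $L+1$ running sums. This defines an integer matrix $\mathbf U$ that maps the samples of $g$ to those of $u_s$. Its largest absolute row sum $\kappa$ depends only on $b$, $L$ and $R$. For the plain B-spline,

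$$\kappa=\binom{R+L}{L+1}\le R^{L+1}.\tag{9}$$

Below, all sequences vanish at negative indices.

> **Algorithm 1: Weak Spike Recovery.**
> *Input:* the data $y$ and a separation $\Delta$.
>
> 1. Set $m=\lfloor\Delta/(2(L+1)T)\rfloor$, $h=mT$, $\ell=(L+1)h$ and $\vartheta=2^{L+1}\kappa\varepsilon$.
> 2. Compute $v=\mathscr M_\lambda\big((1-Z)^{L+1}\mathbf Uy\big)$.
> 3. Compute $x=(1+Z+\dots+Z^{m-1})^{L+1}v$ on the record.
> 4. Mark $n$ if $|x[n]|>\vartheta$. A marked index $n_0$ is a *detection* if none of the preceding $(L+1)m$ indices is marked.
> 5. For each detection, take sums over $|n-n_0|T<\ell$. If $\sum x[n]\ne0$, return
> $$\widetilde\Gamma=\frac{(\gamma/h)^L}m\sum x[n],\qquad\widetilde\tau=\frac{\sum nT\,x[n]}{\sum x[n]}-\frac\ell2 .$$

For fixed $b$, $L$ and $R$, this takes $O(N)$ arithmetic operations. It needs neither $K$ nor the position of a gate.

**C. Recovery Guarantee.**

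> **Theorem 3.** Let $B\ge L+2+\log_2\kappa$ and $2(L+1)T\le\Delta\le\gamma$. Put
> $$E=4(L+1)\vartheta(\gamma/h)^L\le(8L+8)^{L+1}\kappa\,\varepsilon\,(\gamma/\Delta)^L.$$
> For every scene, each detection time $n_0T$ lies within $\ell\le\Delta/2$ of a true spike. Suppose spike $k$ is at distance at least $\Delta$ from all the others and
> $$E\le|\Gamma_k|<\tfrac12\lambda\rho^L.$$
> Then exactly one detection time lies within $\ell$ of $\tau_k$, and its output satisfies
> $$|\widetilde\Gamma-\Gamma_k|\le\frac E2,\qquad|\widetilde\tau-\tau_k|\le\frac{\Delta E}{|\Gamma_k|}.$$
> The number, amplitudes and mutual distances of the other spikes are arbitrary.

*Proof.* The bound on $E$ follows from $h\ge\Delta/(4L+4)$.

**Localizing the folding errors.** Since $\mathbf U$ is an integer matrix,

$$v[n]=\mathscr M_\lambda\Big((\phi*s)(nT)+\big((1-Z)^{L+1}\mathbf U\eta\big)[n]\Big).\tag{10}$$

The error term has modulus at most $\vartheta\le\lambda/2$. The value $x[n]$ uses $v[n']$ only for $n-(L+1)(m-1)\le n'\le n$. These entries involve only the spikes in $(nT-\ell,nT)$.

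Suppose the total absolute amplitude in this interval is below $\lambda\rho^L/2$. By (8), the relevant arguments in (10) have modulus below $\lambda$, so $\mathscr M_\lambda$ leaves them unchanged. Hence $x[n]=\big((1-Z^m)^{L+1}(u_s+\mathbf U\eta)\big)[n]$, and (7) gives

$$\Big|x[n]-(h/\gamma)^L\sum_i\Gamma_i\,\beta_L\Big(\frac{nT-\tau_i}h\Big)\Big|\le\vartheta.\tag{11}$$

In particular, $n$ is unmarked if the interval contains no spike. This proves the first assertion.

**Detection.** Since $2\ell\le\Delta$, inequality (11) holds for all $nT\in(\tau_k-\ell,\tau_k+2\ell)$, and only spike $k$ contributes. This interval ends before the record does. Its marked samples all lie in $(\tau_k,\tau_k+\ell)$.

By (5), the numbers $\beta_L((nT-\tau_k)/h)$ sum to $m$. At most $(L+1)m$ of them are nonzero, so one is at least $1/(L+1)$. At that index the signal term in (11) has modulus at least $4\vartheta$, so the index is marked. The first marked index in the interval is therefore its only detection. The corresponding window contains $(\tau_k,\tau_k+\ell)$ and lies inside $(\tau_k-\ell,\tau_k+2\ell)$.

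**Estimation.** The window has fewer than $2(L+1)m$ indices. Summing (11) gives $|\widetilde\Gamma-\Gamma_k|\le E/2$. Next, weight the sum by $nT-\tau_k-\ell/2$. The signal term vanishes by (5), and the weights have modulus at most $3\ell/2$. Thus

$$|\widetilde\tau-\tau_k|\le\frac{3\ell}2\cdot\frac{E/2}{|\Gamma_k|-E/2}\le\frac{\Delta E}{|\Gamma_k|}.\qquad∎$$

**Remark (sparse clutter).** Let $b$ be real and $\gamma/T$ arbitrary, and put $a(z)=b(z)(1-z)^{L+1}$. Then $g=u_{s'}$ for the train of knots $s'=\sum_{k,j}a_j\Gamma_k\delta_{\tau_k+j\gamma}$. The proof applies to $s'$ with $\mathbf U=\mathbf I$ and $\kappa=1$. With $L+2$ bits, the output list therefore approximates $(b_0\Gamma_k,\tau_k)$, provided that $b_0\Gamma_k$ is in the stated range and no other knot lies within $\Delta$ of $\tau_k$. The arithmetic assumptions in (6) remove this condition on the knots.

**D. Matching Lower Bounds.** Clutter can spread the trace of a target over many knot intervals, until it falls below the error level.

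> **Theorem 4.** Assume (6). Let $|G|<\gamma$, and let the gate have margin $2w+T+M\gamma$ for an integer $M\ge1$. With a constant $C_L$ depending only on $L$, every target satisfies
> $$D(s)\le C_L\|b\|_{\ell_1}M^{-(L+1)}\min\Big\{\lambda,\ \sup_G|u_s|\Big\}.$$

*Proof.* Put $r[n]=\mathscr M_\lambda(u_s(nT))$ for $t_1\le nT\le t_2$ and $r[n]=0$ elsewhere. Then $\|r\|_{\ell_\infty}$ is at most the minimum in the statement. Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and set

$$\widetilde r=\sum_{j\in\mathbb Z}\chi(j/M)\,Z^{j\rho}r .$$

The translates of the closed gate by $\gamma\mathbb Z$ are disjoint. Hence $\widetilde r=r$ on the closed gate, and

$$\|(1-Z^\rho)^{L+1}\widetilde r\|_{\ell_\infty}\le\|\chi^{(L+1)}\|_\infty M^{-(L+1)}\|r\|_{\ell_\infty}.\tag{12}$$

The sequence $q=(1-Z)^{L+1}(u_s-\widetilde r)$ is supported in $t_1-M\gamma\le nT\le t_2+M\gamma+w$. A clean entry of $q$ involves only samples in the closed gate, so it lies in $2\lambda\mathbb Z$. By Lemma 2,

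$$d(Z)q=\psi*s-b(Z^\rho)(1-Z^\rho)^{L+1}\widetilde r$$

belongs to $\mathcal H$ as a sample vector. Now apply (12). ∎

> **Corollary 1.** Let $\psi=\beta_L(\cdot/\gamma)$, $R\ge10L+16$ and $0<\Delta<\gamma/4$. Put $t_0=(\tau-W)/2$, $G=(t_0-2\Delta,t_0+2\Delta)$ and
> $$E_*=R^{L+1}\varepsilon(\gamma/\Delta)^L.$$
> There is $c_L>0$, depending only on $L$, with these properties.
>
> 1. If $2^B\le c_LR^{L+1}$, any two targets are confusable.
> 2. The targets $\Gamma\delta_{t_0}$ and $\Gamma'\delta_{t_0}$ are confusable if $|\Gamma-\Gamma'|\le c_LE_*$.
> 3. The targets $\Gamma\delta_{t_0}$ and $\Gamma\delta_t$ are confusable if $0\le t-t_0\le\Delta\min\{1,c_LE_*/|\Gamma|\}$.

*Proof.* The margin is at least $(R-L-2)\gamma/2$, and $2w+T\le(2L+3)\gamma$. Theorem 4 therefore applies with $M=\lfloor R/4\rfloor\ge R/5$. For the difference of the two targets, the minimum in that theorem is at most, respectively,

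$$\lambda,\qquad|\Gamma-\Gamma'|(2\Delta/\gamma)^L,\qquad|\Gamma|(t-t_0)(2\Delta)^{L-1}\gamma^{-L}.$$

For small enough $c_L$, each case gives $D<2\varepsilon$. ∎

The spikes in items 2 and 3 are at distance at least $\Delta$ from the clutter. By (9), the detection threshold and both errors in Theorem 3 are thus optimal for B-splines in model (3), up to factors depending on $L$. The critical bit depth is

$$B=(L+1)\log_2(\tau/\gamma)+O_L(1).$$

The other two restrictions also have the right order. An on-grid spike of amplitude $2\lambda L!\rho^L$ has all its samples in $2\lambda\mathbb Z$. Clutter allowed at distance $\Delta<(L+1)T/2$ on both sides can hide any spike, by Theorem 2.

## IV. Pulse Design for ToF Imaging

A ToF pulse is the convolution of a probe with an instrument response [1], and it need not be a spline. We now determine how far oversampling shrinks the blind zone of a general pulse.

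**A. The Oversampling Limit.** An *integer spline* on $\gamma\mathbb Z$ is a compactly supported distribution $S$ such that

$$S^{(k)}=\sum_ja_j\delta_{j\gamma}$$

for some $k\ge0$ and some $a\in\mathbb Z[z]$ with $a(0)\ne0$. A binary code with rectangular chips is an example. For a compactly supported distribution $\nu$, let $|\nu|$ be the length of the convex hull of its support.

> **Theorem 5.** For every pulse $\psi$ and every $\gamma>0$, the minimum
> $$w_\infty=\min\{|\nu|:\ \psi=S*\nu,\ S\text{ an integer spline on }\gamma\mathbb Z\}$$
> is attained. There is an integer $k\ge0$ such that
> $$w(\psi,\gamma/\rho)\le w_\infty+k\gamma/\rho\quad(\rho=1,2,\dots),\qquad\lim_{\rho\to\infty,\ \rho\ \mathrm{prime}}w(\psi,\gamma/\rho)=w_\infty .$$
> Consequently, $w(\psi,\gamma/\rho)\to0$ if and only if $\psi$ is a linear combination of an integer spline and its derivatives.

Unlike the classification of refinable splines in [16], this statement assumes neither refinability nor a piecewise polynomial form. We use two classical results.

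- The function $\widehat\psi$ has $2Wr+o(r)$ zeros in $|\xi|\le r$, counted with multiplicity [17]. Its order of vanishing therefore satisfies $\operatorname{ord}(\xi)=o(|\xi|)$.
- For prime $\rho$, the polynomial $z^\rho-\alpha$ is irreducible over a field containing $\alpha$ unless $\alpha$ is a $\rho$-th power there [18].

*Proof.* Scale so that $\gamma=1$, and write $d_\rho,w_\rho$ for $d,w$ at $T=1/\rho$. Let $f$ range over the nonconstant irreducible primitive polynomials other than $z$, taken up to sign. Define

$$n_f=\min\{\operatorname{ord}(\xi):\ \xi\ne0,\ f(e^{-2\pi\jmath\xi})=0\},\qquad k=n_{z-1}.$$

**Upper bound.** Let $a$ be a finite product of the factors $f^{n_f}$, including $(z-1)^k$. The polynomial $p(z)=a(z^\rho)/(z-1)^k$ does not vanish at $0$ or $1$. At each $\xi\ne0$, the function $p(e^{-2\pi\jmath\xi/\rho})$ vanishes to order at most $\operatorname{ord}(\xi)$. Lemma 1 gives $p\mid d_\rho$, so

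$$0<w_\rho\le W-\deg a+k/\rho.\tag{13}$$

Letting $\rho\to\infty$ gives $\deg a\le W$. Only finitely many $n_f$ are therefore nonzero. From now on, $a$ denotes the full product.

**Identifying $w_\infty$.** Since $(z-1)^k$ divides $a$, there is an integer spline $S$ with $S^{(k)}=\sum a_j\delta_j$. Take $T=1$ and define $\nu=a(Z)^{-1}\psi^{(k)}$ by the power series of $1/a$.

Let $\omega$ be a mollifier supported in $[0,\zeta]$. The Fourier transform of $\psi^{(k)}*\omega$ is divisible by $a(e^{-2\pi\jmath\xi})$. Lemma 1, applied to this function, shows that $\nu*\omega$ is supported in $[0,W+\zeta-\deg a]$. Letting $\zeta\to0$ gives $|\nu|\le W-\deg a$. Moreover $S*\nu=\psi$, since both have compact support and the same $k$-th derivative.

Conversely, suppose $\psi=S'*\nu'$, where $S'$ has polynomial $a'$. Then $\widehat\psi(\xi)/a'(e^{-2\pi\jmath\xi})$ is analytic away from $0$, so $a'$ divides $a$ in $\mathbb Q[z]$. Since $S'$ is supported in $[0,\deg a']$, we get $W\le\deg a+|\nu'|$. Hence $w_\infty=W-\deg a$, the minimum is attained, and (13) is the stated upper bound.

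**A summable majorant.** Each irreducible factor of $d_\rho$ divides $f(z^\rho)$ for exactly one $f$. Let $d_{\rho,f}$ collect these factors with multiplicity, and put $\Lambda_\rho(f)=\deg d_{\rho,f}/\rho$. Then

$$W-w_\rho=\sum_f\Lambda_\rho(f).\tag{14}$$

Take distinct $f_1,\dots,f_j$ and arbitrary positive integers $\rho_1,\dots,\rho_j$, with product $Q$. By Lemma 1, each $d_{\rho_i,f_i}(z^{Q/\rho_i})$ divides $d_Q$. These polynomials are pairwise coprime, because the roots of the $i$-th satisfy $f_i(z^Q)=0$. Their degrees $Q\Lambda_{\rho_i}(f_i)$ thus sum to at most $QW$. It follows that

$$\sum_f\sup_\rho\Lambda_\rho(f)\le W.\tag{15}$$

**Prime oversampling ratios.** Fix $f$, and let $\rho$ be a large prime.

If $f$ is not cyclotomic, a root $\alpha$ of $f$ is a $\rho$-th power in $\mathbb Q(\alpha)$ for only finitely many $\rho$. This follows from unique factorization of ideals and Dirichlet's unit theorem. Hence $F_\rho(z)=f(z^\rho)$ is irreducible. If $f$ is the cyclotomic polynomial $\Phi_q$, then $f(z^\rho)=\Phi_q(z)F_\rho(z)$, where $F_\rho=\Phi_{q\rho}$ is irreducible.

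Choose $\xi_f\ne0$ attaining the minimum that defines $n_f$. The number $e^{-2\pi\jmath\xi_f/\rho}$ is a root of $f(z^\rho)$. For large $\rho$ it is close to $1$ but different from $1$, so it is not a root of $f$. It is therefore a root of $F_\rho$. By Lemma 1, the multiplicity of $F_\rho$ in $d_\rho$ is at most $\operatorname{ord}(\xi_f)=n_f$.

In the cyclotomic case, the multiplicity of $\Phi_q$ in $d_\rho$ is at most $\operatorname{ord}(\rho/q)=o(\rho)$. In both cases,

$$\limsup_{\rho\ \mathrm{prime}}\Lambda_\rho(f)\le n_f\deg f .$$

By (15), the reverse Fatou lemma applies to (14). It gives $\liminf w_\rho\ge W-\deg a=w_\infty$ along the primes.

Finally, $|\nu|=0$ exactly when $\nu$ is a combination of derivatives of one Dirac mass. That mass lies at $0$, because the supports of $\psi$ and $S$ both begin there. ∎

For a binary-coded probe, $w_\infty$ is at most the width of the instrument response, whatever the length of the code.

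**B. Two Strong Echoes Can Suffice.** Lemma 2 may use many clutter spikes. For a raised cosine or a similar pulse, the glass and the wall alone can blind the gate.

> **Proposition 1.** Let $\psi$ be real-analytic and not a polynomial on $(0,W)$. For all but countably many $T$, every gate with positive margin and $|G|<W$ is blind against two clutter spikes at suitable fixed delays.

*Proof.* Let $p$ be a nonzero integer sequence with finite support $I$. The function $F(T,t)=\sum_{n\in I}p_n\psi(nT-t)$ is analytic on the convex open set where $T>0$ and all its arguments lie in $(0,W)$. Assume this set is nonempty.

Suppose $F$ vanishes identically, and fix $n_0\in I$. Applying $\prod_{n\in I\setminus\{n_0\}}(\partial_T+n\partial_t)$ shows that $\psi^{(|I|-1)}$ vanishes on an interval, a contradiction. By analyticity, the values of $T$ for which $F(T,\cdot)$ vanishes on an interval are therefore isolated. For every other $T$, it has countably many zeros.

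Take the union over all $p$. For all but countably many $T$, and then for all but countably many $t$, the samples of $\psi(\cdot-t)$ in $(t,t+W)$ are linearly independent over $\mathbb Q$. By Theorem 1, multiples of this echo approximate any sequence on those samples modulo $2\lambda$. Choose two such delays $t\le t_1$ and $t'\ge t_2$ with $t'-t<W$. Their intervals cover every sample touched by a target. ∎

## V. Worked Example

The following values come from the formulas above. No simulations or hardware experiments were performed.

Take a triangular pulse ($L=1$) with $\rho=100$ and $R=8$. It is $200$ samples wide, so a clipping ADC is blind in gates shorter than $200T$. By (8), the blind width of the modulo ADC is $2T$.

Here $\kappa=36$, so Theorem 3 applies from $B=9$ bits. With $B=16$ and $\Delta=20T$, we have $m=5$ and $E<0.36\lambda$. Every $\Delta$-isolated spike with $0.36\lambda\le|\Gamma|<50\lambda$ is detected. For $|\Gamma|=10\lambda$, the amplitude error is below $2\%$ and the delay error is below $0.72T$. These bounds hold when echoes of any size begin one tenth of a pulse width away on both sides.

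If $\gamma/T$ is changed to $100.5$, no two zeros of $\widehat\psi$ differ by $1/T$. Then $d=1$, and the blind zone returns to the full pulse width.

## VI. Conclusion

A weak spike can be super-resolved even when its neighbors cannot be unfolded. The achievable resolution is the width of the integer core. For integer splines on a synchronous clock this is $L+1$ samples, and these splines, with their derivatives, give the only pulses whose blind zone tends to zero with the oversampling ratio.

The results assume ideal folds and a known pulse. A pulse error of size $\zeta$ in the max-norm adds at most $\zeta\|s\|_{\mathsf{TV}}$ to $\varepsilon$, so calibration will limit the weak–strong ratio in practice. Two questions remain open: the optimal bit depth for a general coefficient sequence $b$, and how the blind zone grows with a finite clutter amplitude.
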